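# The Price of Changing Bids in Privacy Preserving Task Push

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a spatial crowdsourcing platform that learns task popularity under $\epsilon$-differential privacy while the requesters' bids change. The PPAB scheme of Xu, Xiao, Wu, and Sun pushes $K$ of $M$ tasks in each of $T$ periods under fixed bids, and its regret bound has one logarithmic factor. We show that changing bids force a second one into the privacy term. Specifically, suppose that the bid sequence is fixed in advance and revealed online, that tasks may be correlated within a period, and that each task may receive one free push every $D$ periods. For $K\le M/2$, $\epsilon\le1$, $T\ge3M/\epsilon$, and $D\ge M\ln^2T$, the minimax regret in bid-weighted popularity is

$$\Theta\Big(\sqrt{MKT}+\frac M\epsilon\,\ln\frac{\epsilon T}{M}\,\Big(K+\ln\frac{\min\{\epsilon T,D\}}{M}\Big)\Big),$$

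with absolute constants. It is attained by a new auction that allocates the privacy budget together with the push slots. The auction is truthful in each period, individually rational, and efficient. Finally, we show that the squared logarithm also arises with equal bids when tasks can be unavailable, provided that $M\ge\ln(\epsilon T/M)$ and $\epsilon T/M$ is large.

**Index Terms**—Spatial crowdsourcing, Combinatorial multi-armed bandit, Differential privacy, Sleeping bandit, Lower bound.

## 1 Introduction

In Spatial Crowdsourcing (SC), a platform pushes the tasks of requesters to workers without knowing how popular the tasks are. Xu *et al.* [1] model this process as a combinatorial bandit with an auction, Differential Privacy (DP), and a staleness constraint. They state a regret bound of $O(MK^3\epsilon^{-1}\ln(TK))$ for their PPAB scheme, with the gaps between task values treated as constants.

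PPAB runs an auction in every period, but its regret analysis keeps the bids fixed. In taxi hailing, however, the value of an order varies over time, and some orders are absent altogether. Unavailable tasks are left as future work in [1, Sec. 7]. Since neither change affects popularity, one might expect both to be harmless. Determining their cost raises three challenges.

First, a private platform has to rule out the same task repeatedly. Verifying that a task loses by a gap $g$ takes about $\ln T/(\epsilon g)$ pushes, which cost $\ln T/\epsilon$ whatever $g$ is. A rising bid narrows the gap and makes the platform pay again. The corresponding non-private costs form a geometric series, whereas the private costs are all equal.

Second, the $K$ tasks pushed in one period share one privacy budget. An even split gives each task noise of scale $K/\epsilon$, and a confidence bound for each task multiplies this scale by a logarithm. An optimal scheme has to make these two factors add.

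Third, the pushes triggered by the staleness constraint supply free feedback. A lower bound must withstand this feedback, and an optimal scheme must use it.

Existing lower bounds for private stochastic bandits with fixed arms [2]–[7] have at most one logarithmic factor in the privacy term. For $K=1$ and fixed bids, regret $O(\sqrt{MT\ln T}+M\ln T/\epsilon)$ is achievable [3]. We are not aware of matching bounds for changing bids or unavailable tasks, even when $K=1$.

Under the assumptions listed in the abstract, our contributions are the following.

- We determine the minimax regret up to absolute constants. For fixed $M$, $K=1$, $D=\infty$, and $\epsilon=T^{-1/2}$, it is $\Theta(\sqrt T\ln^2T)$, compared with $O(\sqrt T\ln T)$ under fixed bids.
- We prove two new lower bounds. The product of logarithms arises even with independent tasks and nondecreasing bids announced in advance. The term proportional to $K$ uses correlated tasks and holds even with full feedback.
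- We design the Privacy Token Auction (PTA), which matches both bounds and has the economic properties required in [1].
- We extend the squared logarithm to unavailable tasks, and we show that an extra factor $\ln(1/\epsilon)$ remains when $\epsilon$ is fixed.

Sec. 2 gives the model and the main theorem. Secs. 3 and 4 present and analyze PTA, and Sec. 5 establishes the lower bounds. Secs. 6–8 contain related work, discussion, and the conclusion. The longer proofs are in the Appendix.

## 2 Model and Problem

### 2.1 System Overview

**Definition 1** (Tasks)**.** There are $M$ tasks and $T$ periods. The entry $X_i^t\in[0,1]$ is the fraction of the workers of period $t$ who would accept task $i$. The vectors $X^t$ are independent and identically distributed over time, with unknown mean $\mu$. As in [6], entries of one vector may be correlated. This is natural here, since the same workers see all pushed tasks.

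**Definition 2** (Platform)**.** At the start of period $t$, the platform receives bids $b_i^t\in[\vartheta_{min},1]$, where $0\le\vartheta_{min}\le1/2$. It selects a set $\mathcal M^t$ of $K$ tasks and observes their entries. The bid sequence is arbitrary, but it is fixed before the process starts.

**Definition 3** (Extra pushes)**.** Let $D$ be an integer or $\infty$. During the first $t$ periods, each task may receive at most $1+t/D$ extra pushes. These reveal the task's entry, occupy no slot, and are excluded from the regret. They cover both the initial period and the staleness pushes of PPAB.

An *instance* consists of a law for $X^t$ and a bid sequence. We also consider the *availability model*, in which $D=\infty$ and all bids equal 1. There, each period has a set of at least $K$ available tasks, fixed in advance and revealed online. Both the platform and the benchmark must select from that set.

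### 2.2 Security Model

The *push history* lists the selected sets and the extra pushes.

**Definition 4** (DP)**.** A scheme is $\epsilon$-DP if the following holds for every sequence of bids and available sets. Replacing one vector of the table $(X^1,\dots,X^T)$ changes the probability of every push history by a factor of at most $e^\epsilon$.

The neighboring relation is that of [1]. As is usual for bandits [2]–[6], the guarantee covers the whole history.

### 2.3 Problem Formulation

As in [1], the optimal set $\mathcal M_*^t$ consists of $K$ tasks with the largest values $b_i^t\mu_i$. We define

$$Rgt=\sum_{t=1}^T\mathbb E\Big[\sum_{i\in\mathcal M_*^t}b_i^t\mu_i-\sum_{i\in\mathcal M^t}b_i^t\mu_i\Big].$$

The selection regret of [1] omits the weights $b_i^t$. We keep them so that the loss of every period is nonnegative. The two notions agree when all bids equal 1. Throughout, we assume

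$$1\le K\le M/2,\qquad 0<\epsilon\le1,\qquad T\ge3M/\epsilon,\qquad D\ge M\ln^2T,\tag{1}$$

and we write

$$\lambda=\ln(\epsilon T/M),\qquad \kappa=\min\{\lambda,\ln(D/M)\}.$$

Both quantities exceed 1. Hidden constants are absolute.

**Theorem 1.** *Under (1), the smallest worst-case regret of an $\epsilon$-DP scheme is*

$$\Theta\Big(\sqrt{MKT}+\frac{M\lambda(K+\kappa)}{\epsilon}\Big).$$

The choice $D=\lceil T/\ln(T+2)\rceil$ of [1] gives $\kappa\ge\lambda/2$ whenever it satisfies (1). The privacy term is then $\Theta(M\lambda(K+\lambda)/\epsilon)$.

Following [1], a pushed task pays a price for each completion. A scheme is *truthful in each period* if, with the past and the other bids fixed, bidding the true valuation maximizes the requester's utility in that period. It is *individually rational* if this utility is nonnegative.

## 3 Scheme Design

PTA divides half of each period's privacy budget into $2K$ tokens. Every selected task receives one token, and the $K$ spare tokens go where they are most valuable. The other half of the budget protects the extra pushes.

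### 3.1 Token-based Estimation

Each task passes through stages $j=0,1,\dots$. Set $j^*=\lceil\frac12\log_2(KT/M)\rceil$ and

$$x_j=2^{-j},\quad \ell_j=1+(j^*-j)^+,\quad n_j=\ell_j4^{j+1},\quad c_j=\Big\lceil\frac{8K2^j}{\epsilon n_j}\Big\rceil,\quad B_j=c_jn_j.$$

In stage $j$, task $i$ holds an estimate $\hat\mu_{i,j}$, starting with $\hat\mu_{i,0}=1$. It collects $B_j$ tokens, at most $c_j$ in one period. Tokens beyond the quota $B_j$ are discarded, and each observation is weighted by the tokens kept in its period.

When the quota is reached, PTA adds $Lap(4K/\epsilon)$ noise to the weighted sum, divides by $B_j$, and clips to $[0,1]$. The result is $\hat\mu_{i,j+1}$. The quota controls the noise. The cap controls the sampling error, because it forces at least $n_j$ observations.

### 3.2 Use of the Extra Pushes

If $D<\infty$, task $i$ receives an extra push in every period $t\equiv i\pmod D$. This meets the staleness constraint and makes at most one extra push per period.

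The extra observations of a task are grouped into consecutive blocks of sizes $1,2,4,\dots$. When a block of size $2^a$ ends, PTA adds $Lap(2/\epsilon)$ noise to its sum, divides by $2^a$, subtracts

$$\rho_a=\sqrt{2\ln T/2^a}+8\ln T/(\epsilon2^a),$$

and clips to $[0,1]$. The result replaces the *floor* $F_i$, which is initially 0.

### 3.3 The Privacy Token Auction

Let $\Gamma=12(K+\kappa)$. Stage $j$ has a regret allowance $A_j$, which is spread over its tokens:

$$A_j=12\ell_j^22^j+\frac{16(K+\Gamma)}\epsilon,\qquad \gamma_j=\frac{A_j}{B_j}.\tag{2}$$

Let $j_i$ be the current stage of task $i$, and let $U_i=\max\{\hat\mu_{i,j_i},F_i\}$. An integer vector $w$ is *feasible* if it has exactly $K$ nonzero entries, $0\le w_i\le c_{j_i}$ for all $i$, and $\sum_iw_i\le2K$. In the availability model, unavailable tasks must have $w_i=0$.

**Algorithm 1: PTA in period $t$**

1. Choose the lexicographically first feasible vector $w^t$ that maximizes
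$$\sum_{i:\,w_i>0}\big(b_i^tU_i+w_i\gamma_{j_i}\big).\tag{3}$$
2. Push its support $\mathcal M^t$, and make the extra push if one is due.
3. Charge the task that is due for an extra push $\vartheta_{min}$ per completion, whether or not it is selected. Charge every other selected task the infimum of the bids in $[\vartheta_{min},1]$ with which it would be selected.
4. Update the stages, estimates, and floors.

### 3.4 A Straightforward Example

Take $M=6$, $K=3$, $\epsilon=0.01$, and $T=8192$. Then $(c_0,B_0)=(86,2408)$, $(c_1,B_1)=(50,4800)$, and $\gamma_0>\gamma_1$. If the selected tasks are in stages $0,1,1$, they receive $4,1,1$ tokens. The least known task thus advances twice as fast as under an even split. For general $K$, this factor can reach $(K+1)/2$.

## 4 Performance Analysis

### 4.1 Security Analysis

**Theorem 2.** *PTA is $\epsilon$-DP, even if its prices are also published.*

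*Proof.* Fix the bids and a possible list of all noisy sums. These determine every push, price, token count, and stage boundary. The density of the list is a product of Laplace densities centered at the true sums. Replacing one vector $X^t$ moves the weighted sums by at most $2K$ in total, and it moves at most one block sum, by at most 1. Hence the density changes by a factor of at most $\exp(2K\cdot\frac\epsilon{4K}+\frac\epsilon2)=e^\epsilon$. □

### 4.2 Regret Analysis

The index $U_i$ need not be an upper bound on $\mu_i$. What matters is that the token values cover the total shortfall of the optimal set.

**Lemma 1.** *In every period there is a feasible vector $w^*$ with support $\mathcal M_*^t$ such that*

$$\Phi_t=\sum_{i\in\mathcal M_*^t}\big[(\mu_i-U_i)^+-w_i^*\gamma_{j_i}\big]$$

*satisfies $\sum_t\mathbb E\Phi_t\le O(\sqrt{MKT}+M/\epsilon)$.*

*Proof Sketch:* We give the spare tokens to the tasks in the earliest stages. A task that reaches its cap pays for its own confidence interval. The remaining tasks are covered jointly by the spare tokens. Their noises are independent, so their total shortfall scales with $K+\kappa$ rather than $K\kappa$. Appendices A and B give the details.

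**Theorem 3.** *In both models, the regret of PTA is $O(\sqrt{MKT}+M\lambda(K+\kappa)/\epsilon)$ on every instance.*

*Proof Sketch:* Apart from $\Phi_t$, the regret is charged to the allowances of the stages entered. There are only $2KT$ tokens, so the tasks enter $O(M\lambda)$ stages in total. The full proof is in Appendix C.

### 4.3 Truthfulness, Individual Rationality, and Efficiency

**Theorem 4.** *PTA is truthful in each period and individually rational. It uses $O(MK^4)$ arithmetic operations per period.*

*Proof.* A task that is due for an extra push is pushed at price $\vartheta_{min}$ whatever it bids. Consider any other task $i$. Raising its bid adds the same nonnegative amount to (3) for all vectors with $w_i>0$ and leaves the other vectors unchanged. A selected task therefore remains selected.

Thus the task wins above a threshold that is independent of its current bid, and it pays that threshold. As in [8], a truthful bid wins whenever winning is profitable and loses whenever winning causes a loss. Both economic properties follow.

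Dynamic programming over the task index, the number of selected tasks, and the number of tokens maximizes (3) in $O(MK^3)$ operations. Each of the $K$ thresholds needs one further maximization, with that task excluded. □

## 5 Lower Bounds

### 5.1 Rising Bids

We use a change of measure in the style of [9], [2], and [4].

**Lemma 2.** *Consider two instances with the same bids and available sets and with independent Bernoulli tasks, which differ only in $\mu_i$, by $g$. Let $\mathcal E$ be an event determined by the push history of the first $t$ periods. Suppose that on $\mathcal E$, task $i$ is observed at most $n$ times in those periods. Then every $\epsilon$-DP scheme satisfies $P(\mathcal E)\le e^{2\epsilon gn}P'(\mathcal E)$.*

*Proof.* Fix a history in $\mathcal E$. Its probability given the table depends only on the entries that it reveals. Switch the laws of the revealed entries of task $i$ one at a time. At one step, let $f(z)$ be the probability of the history given that the switched entry equals $z$. By DP, $|f(1)-f(0)|\le(e^\epsilon-1)\min f\le2\epsilon\min f$. The step therefore changes the probability by a factor of at most $1+2\epsilon g$. Multiply over at most $n$ steps and sum over histories. □

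**Theorem 5.** *Let $H,L$ be positive integers with $H\le D/\epsilon$ and $2H4^L\le T$. Let an $\epsilon$-DP scheme have regret at most $R$ on all independent Bernoulli instances, where $R\ge1/\epsilon$. Then its regret on one such instance is at least*

$$\frac{ML}{50\epsilon}\ln\frac{H}{400R}.\tag{4}$$

*In that instance, the bids are nondecreasing and change $L-1$ times, and the $K$-th and $(K+1)$-th values always differ by at least $4^{-L}/2$. If $L\le M/4$, the bound (4) also holds in the availability model.*

*Proof Sketch:* The losing tasks raise their bids so that the gap shrinks by a factor of 4 in each phase. Lemma 2 forces four times as many pushes at every step, so each phase adds the same amount to the regret. Appendix D gives the details.

Thus each of the $L$ phases incurs the full privacy cost, although popularity never changes. The effect is also visible at a fixed privacy level.

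**Corollary 1.** *Fix $M$, $K$, and $\epsilon\le1/4$. Let $D=\lceil T/\ln(T+2)\rceil$ and let $T$ be large. Every $\epsilon$-DP scheme with worst-case regret at most $T^{0.8}$ has regret $\Omega(M\epsilon^{-1}\ln(1/\epsilon)\ln T)$ on an instance whose gap is always at least $\epsilon/2$.*

*Proof.* Take $R=T^{0.8}$, $H=\lfloor T^{0.9}\rfloor$, and $L=\lfloor\log_4(1/\epsilon)\rfloor$. □

For fixed bids, $K=1$, and the same gap, regret $O(M\epsilon^{-1}\ln T)$ is achievable [3].

### 5.2 The Shared Privacy Budget

**Theorem 6.** *Every $\epsilon$-DP scheme has worst-case regret $\Omega(MK\lambda/\epsilon)$, even if it observes the whole vector $X^t$ after each period.*

*Proof Sketch:* Each popularity has $\Theta(\lambda)$ random digits. In phase $k$, the bids cancel the earlier digits, so a good selection reveals the $k$-th digit of $\Omega(M)$ tasks. The phase is too short for a private scheme to reveal that much. The full proof is in Appendix E.

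The non-private term is standard. Appendix F checks that it survives the extra pushes.

**Lemma 3.** *Every scheme has regret $\Omega(\sqrt{MKT})$ on some independent Bernoulli instance in which all tasks are available and all bids equal 1.*

### 5.3 Matching the Bounds

*Proof of Theorem 1.* By Theorems 2, 3, and 6 and Lemma 3, it remains to prove the lower bound $\Omega(M\lambda\kappa/\epsilon)$. Theorem 6 implies it when $\kappa$ is bounded, so assume $\kappa\ge\kappa_0$ for a large absolute constant $\kappa_0$. We may also assume that the scheme has worst-case regret at most $R=M\lambda\kappa/\epsilon$.

Put $r=\min\{e^{\lambda/2},D/M\}$, $H=\lfloor rM/\epsilon\rfloor$, and $L=\lfloor\lambda/4\rfloor$. Since $T=e^\lambda M/\epsilon$ and $4^L\le e^{0.35\lambda}$, the conditions of Theorem 5 hold. Moreover, $H/(400R)\ge r/(800\lambda\kappa)$. There are two cases.

- If $r=e^{\lambda/2}$, the logarithm in (4) is at least $\lambda/2-\ln(800\lambda^2)\ge\kappa/4$.
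- Otherwise $\kappa=\ln r$ and $\lambda\le\ln T\le\sqrt r$. The logarithm is then at least $\kappa/2-\ln(800\kappa)\ge\kappa/4$.

In both cases (4) is $\Omega(M\lambda\kappa/\epsilon)$. □

**Corollary 2.** *In the availability model, suppose that (1) holds and $\kappa_0\le\lambda\le M$. Then the minimax regret under $\epsilon$-DP is $\Omega(\sqrt{MKT}+M\lambda^2/\epsilon)$. This is tight when $K\le\lambda$.*

*Proof.* Here $\kappa=\lambda$, and the choice above satisfies $L\le M/4$. Apply Theorem 5, Lemma 3, and Theorem 3. □

## 6 Related Work

**Private Bandits**: Shariff and Sheffet [2] proved an $\Omega(M\ln T/\epsilon)$ lower bound, which Sajed and Sheffet [3] matched. Azize and Basu [4] and Azize *et al.* [5] refined its dependence on the instance. Luu [7] recently determined minimax rates up to logarithms for visible and hidden arms. These bounds concern fixed arms. Our stages follow the use of fresh, geometrically growing batches in [3] and [4]. The levels $\ell_j$ follow the MOSS index [10].

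**Combinatorial Bandits**: Chen *et al.* [6] gave private bounds that match up to logarithms for fixed families of super arms. One of their algorithms updates only the least observed selected arm. Our tokens interpolate between that rule and an even split. Confidence bonuses for whole sets, based on independence, appear in Combes *et al.* [11]. We apply that idea to the privacy noise, so the rewards may be correlated.

**Changing Environments and Free Feedback**: Kleinberg *et al.* [12] studied sleeping bandits without privacy. Li *et al.* [13] used contexts that probe successively finer digits of a parameter to obtain logarithmic factors in non-private linear bandits. Theorem 6 combines a construction of this kind with a packing argument [14]. Degenne *et al.* [15] showed that, without privacy, free observations can replace $\ln T$ by the logarithm of their spacing. In Theorem 1 they replace exactly one of the two logarithms.

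## 7 Discussion

First, Theorem 6 relies on correlation between tasks within a period. For independent tasks, our bounds match when $\kappa\ge\max\{K,\kappa_0\}$, and the dependence on larger $K$ remains open. Our hard instances also have entries in $\{0,1\}$, which corresponds to one worker per period or to a group that decides alike. We do not determine the benefit of many independent workers.

Second, the regret analysis assumes that bids do not react to past selections, and truthfulness is per period, as in [1]. Requesters who plan across periods are outside our results.

Finally, our bounds do not contradict the regret bound of [1], which fixes the bids and hides the gaps. They show what any extension to changing bids has to pay. We have not optimized the constants of PTA or evaluated it experimentally.

## 8 Conclusion

Under (1), we determined the minimax regret of private task push with changing bids up to absolute constants. The privacy cost is paid once for each of $\Theta(\ln(\epsilon T/M))$ scales of the gap, at a price of order $M(K+\kappa)/\epsilon$ per scale. An auction that allocates the privacy budget along with the push slots attains this cost.

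# Appendix

## A. Estimation Errors

The definition of $c_j$ gives

$$\frac{8K2^j}\epsilon\le B_j\le n_j+\frac{8K2^j}\epsilon,\qquad\text{and}\qquad B_j\le\frac{16K2^j}\epsilon\ \text{ if }c_j\ge2.\tag{5}$$

Let $J_i$ be the last stage that task $i$ enters, and let $N_i$ be its number of selections. If $J_i\ge1$, then

$$N_i\ge n_{J_i-1}\ge4^{J_i}.\tag{6}$$

**Stage estimates.** Draw independent $Lap(1)$ variables $\xi_{i,j}$ in advance for all $j\ge0$. For $j\ge1$, let the noise used for $\hat\mu_{i,j}$ be $4K\xi_{i,j}/\epsilon$.

Let $\omega_t$ be the number of tokens that task $i$ keeps in period $t$ if it is then in stage $j$, and let $\omega_t=0$ otherwise. Define

$$e_{i,j+1}=B_j^{-1}\sum_t\omega_t(X_i^t-\mu_i),\qquad e_{i,0}=1.$$

By (5), every estimate that is computed satisfies

$$|\hat\mu_{i,j}-\mu_i|\le|e_{i,j}|+x_j|\xi_{i,j}|.\tag{7}$$

The weight $\omega_t$ is determined before $X^t$ is drawn, and $\sum_t\omega_t^2\le c_jB_j\mathbb I\{J_i\ge j\}$. By Hoeffding's lemma, the partial sums in

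$$\exp\Big(\theta\sum_t\omega_t(X_i^t-\mu_i)-\frac{\theta^2}{8}\sum_t\omega_t^2\Big)$$

define a supermartingale. This and the orthogonality of martingale increments give

$$P(|e_{i,j+1}|>s)\le2e^{-2n_js^2},\qquad \mathbb E\,e_{i,j+1}^2\le\frac{P(J_i\ge j)}{4n_j}.\tag{8}$$

Define the residual error

$$Z_i=\sum_{j\ge0}\big[(|e_{i,j}|-x_j)^++x_j(|\xi_{i,j}|-2\ell_j)^+\big].$$

For $j\ge1$ we have $n_{j-1}x_j^2\ge\ell_j$, so (8) yields

$$\mathbb E(|e_{i,j}|-x_j)^+\le2x_j\int_0^\infty e^{-2\ell_j(1+s)^2}ds\le x_je^{-2\ell_j}.$$

This term vanishes for $j=0$. Also, $\mathbb E(|\xi_{i,j}|-2\ell_j)^+=e^{-2\ell_j}$ and $x_je^{-2\ell_j}\le e^{-2}x_{j^*}2^{-|j-j^*|}$. Therefore

$$\mathbb EZ_i\le6e^{-2}x_{j^*}\le\sqrt{M/(KT)}.\tag{9}$$

**Noise of the optimal set.** For $h\ge0$, put

$$Y_{t,h}=\sum_{i\in\mathcal M_*^t}\sum_{j\ge h}2^{h-j}|\xi_{i,j}|.$$

The set $\mathcal M_*^t$ is not random, so the $K$ inner sums are independent. Half of each inner sum is a convex combination of the variables $|\xi_{i,j}|$, and $\mathbb Ee^{|\xi_{i,j}|/2}=2$. Jensen's inequality gives $\mathbb Ee^{Y_{t,h}/4}\le2^K$. Hence, for $s\ge0$,

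$$P(Y_{t,h}>\Gamma+s)\le e^{-2K-3\kappa-s/4}.\tag{10}$$

**Floors.** Let $\mathcal G$ be the event that every noisy block mean is within $\rho_a$ of the true mean. There are at most $T$ blocks. By Hoeffding's inequality and the Laplace tail, each fails with probability at most $3T^{-4}$. Thus $KT\cdot P(\mathcal G^c)\le1$.

On $\mathcal G$, we always have $F_i\le\mu_i$. If $D<\infty$ and $t>D$, the last block completed before period $t$ has size at least $t/(4D)$. Hence, on $\mathcal G$, the floors in period $t$ satisfy

$$\mu_i-F_i\le d_t:=2\sqrt{8D\ln T/t}+64D\ln T/(\epsilon t).\tag{11}$$

This also holds for $t\le D$, since then $d_t\ge1$.

## B. Proof of Lemma 1

Give one token to each task in $\mathcal M_*^t$. Then visit these tasks in nondecreasing order of stage, filling each to its cap while the $K$ spare tokens last. This defines a feasible vector $w^*$. Write $\gamma_j=\gamma_j'+\gamma_j''$ according to the two terms of $A_j$ in (2).

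*Tasks at their caps.* By (7) and $U_i\ge\hat\mu_{i,j_i}$, such a task in stage $j$ satisfies

$$(\mu_i-U_i)^+\le x_j(1+2\ell_j)+Z_i\le3\ell_jx_j+Z_i=c_j\gamma_j'+Z_i.$$

*Tasks below their caps.* Suppose that there is such a task, and let $h$ be the stage of the first one visited. All these tasks have stage at least $h$. By (7), their total shortfall is at most $x_h(K+Y_{t,h})$ plus the sum of their residuals $Z_i$.

In this case all $K$ spare tokens have been used. Each lies on a task whose stage $j$ satisfies $j\le h$ and $c_j\ge2$. By (5), each has $\gamma_j''\ge(K+\Gamma)x_h/K$, so together they contribute at least $(K+\Gamma)x_h$.

By (6), no stage exceeds $\log_4T$. Combining the two kinds of tasks gives

$$\Phi_t\le\sum_{i\in\mathcal M_*^t}Z_i+\sum_{0\le h\le\log_4T}x_h(Y_{t,h}-\Gamma)^+.\tag{12}$$

By (9), the first sum contributes at most $\sqrt{MKT}$ in expectation over all periods.

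*Case 1: $\kappa=\lambda$.* Integrating (10) shows that the second sum contributes at most $8Te^{-3\lambda}\le8M/\epsilon$.

*Case 2: $\kappa=\ln r$, where $r=D/M$.* Let $\mathcal B_t$ be the event that the second sum in (12) is positive. By (10), $P(\mathcal B_t)\le2e^{-2K}r^{-3}\ln T$. We use (12) outside $\mathcal B_t$. On $\mathcal B_t\cap\mathcal G$, (11) gives $\Phi_t\le Kd_t$. On $\mathcal G^c$, we use $\Phi_t\le K$. Since $Ke^{-2K}\le1$ and $\ln^2T\le r$, the additional contribution is at most

$$1+\frac{2\ln T}{r^3}\sum_td_t=1+O\Big(\frac{\ln T}{r^3}\Big(\sqrt{rMT\ln T}+\frac{rM\ln^2T}\epsilon\Big)\Big)=O\Big(\sqrt{MT}+\frac M\epsilon\Big).\qquad\square$$

## C. Proof of Theorem 3

Compare $w^t$ with $w^*$ in (3). Since the bids lie in $[0,1]$, the loss of period $t$ is at most

$$\Phi_t+\sum_{i\in\mathcal M^t}w_i^t\gamma_{j_i}+\sum_{i\in\mathcal M^t}|\hat\mu_{i,j_i}-\mu_i|+\sum_{i\in\mathcal M^t}(F_i-\mu_i)^+.\tag{13}$$

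Lemma 1 handles the first term. The last term vanishes on $\mathcal G$, so it contributes at most 1 in total. Define

$$V=\sum_i\sum_{j\le J_i}A_j.$$

In stage $j$, a task is assigned at most $B_j+c_j\le2B_j$ tokens. Hence the second term of (13) sums to at most $2V$.

For the third term, note that a task is selected at most $B_j$ times in stage $j$. Stage 0 therefore costs at most $B_0\le A_0$. For a later stage, (8) and the Cauchy–Schwarz inequality give $\mathbb E|e_{i,j+1}|\le x_{j+1}P(J_i\ge j)$. Moreover, $\xi_{i,j+1}$ is independent of the event $\{J_i\ge j\}$. By (5) and (7), the expected cost of stage $j+1$ is at most

$$2B_{j+1}x_{j+1}P(J_i\ge j)\le\Big(16\ell_j2^j+\frac{16K}\epsilon\Big)P(J_i\ge j)\le2A_jP(J_i\ge j).$$

So the third term sums to at most $3\,\mathbb EV$ in expectation.

It remains to bound $V$. Since $\sum_{d\ge0}(1+d)^22^{-d}=12$, we have

$$\sum_{j\le J_i}\ell_j^22^j\le12\cdot2^{j^*}+2^{J_i+1}.$$

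Here $2^{j^*}\le2\sqrt{KT/M}$, and $2^{J_i}\le1+\sqrt{N_i}$ by (6). As $\sum_iN_i=KT$, the first terms of the allowances sum to $O(\sqrt{MKT})$.

By (5), task $i$ has collected at least $8K(2^{J_i}-1)/\epsilon$ tokens. There are at most $2KT$ tokens, so $\sum_i2^{J_i}\le M+\epsilon T/4$. Concavity of the logarithm gives $\sum_i(J_i+1)=O(M\lambda)$. The second terms of the allowances therefore sum to $O(M\lambda(K+\kappa)/\epsilon)$. □

## D. Proof of Theorem 5

For $k=1,\dots,L$, let $g_k=4^{-k}$, and let phase $k$ last $H/g_k$ periods. The first $k$ phases take at most $\frac43H/g_k\le T$ periods. Any remaining periods repeat the bids and available set of phase $L$. All tasks are independent Bernoulli.

*Base instance with changing bids.* All means equal $1/2$. There are $K$ tasks that always bid 1. The other tasks, called *challengers*, bid $1-g_k$ in phase $k$.

*Base instance in the availability model.* There are $K-1$ tasks of mean 1 that are always available. For each $k$, one task of mean $(1+g_k)/2$ is available only in phase $k$. The other tasks are the challengers. They have mean $1/2$ and are always available.

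In both instances there are at least $M/4$ challengers, and each selection of a challenger in phase $k$ costs at least $g_k/2$.

Fix a challenger $i$ and a phase $k$. Let $P'$ be the alternative instance in which $\mu_i=1/2+g_k$ and nothing else changes. Under $P'$, each period of phase $k$ in which $i$ is not selected costs at least $g_k/4$. For changing bids, this follows from $(1-g_k)(1/2+g_k)\ge1/2+g_k/4$. In the availability model, the cost is at least $g_k/2$.

Let $u=\ln(H/(400R))$. We may assume $u>0$. Let $N_{i,k}$ count the selections of $i$ in the first $k$ phases, and consider

$$\mathcal E=\Big\{N_{i,k}\le\frac u{2\epsilon g_k}\Big\}.$$

Since $R\ge1/\epsilon$, we have $u\le\epsilon H$. On $\mathcal E$, task $i$ therefore misses at least half of phase $k$, which costs at least $H/8$ under $P'$. Thus $P'(\mathcal E)\le8R/H$.

Because $H\le D/\epsilon$, task $i$ has received at most $1+4/(3\epsilon g_k)$ extra pushes by the end of phase $k$. Lemma 2 gives

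$$P(\mathcal E)\le e^{u+1/2+8/3}\cdot\frac{8R}H\le\frac12.$$

Hence $g_k\mathbb EN_{i,k}\ge u/(4\epsilon)$ on the base instance, for every challenger $i$ and every phase $k$. With $N_{i,0}=0$, summation by parts yields

$$Rgt\ge\sum_i\sum_{k=1}^L\frac{g_k}2\,\mathbb E[N_{i,k}-N_{i,k-1}]\ge\frac38\sum_i\sum_{k=1}^Lg_k\mathbb EN_{i,k}\ge\frac{3MLu}{128\epsilon},$$

where $i$ ranges over the challengers. This implies (4). The base instance and all its alternatives share one bid sequence, so the argument also applies when that sequence is announced in advance. □

## E. Proof of Theorem 6

We use the following identity. Suppose that at most $K$ of the values $v_i=b_i^t\mu_i$ exceed $\theta$, and at least $K$ are at least $\theta$. Then the optimum is $K\theta+\sum_i(v_i-\theta)^+$, so the loss of a $K$-set $S$ is

$$\sum_{i\notin S}(v_i-\theta)^++\sum_{i\in S}(\theta-v_i)^+.\tag{14}$$

Let $q=\lfloor M/K\rfloor-1\ge1$ and $m=qK\ge M/3$. Choose $K$ reference tasks and $q$ blocks of $K$ challengers. Put

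$$L=\lfloor\log_4(3\epsilon T/M)\rfloor\ge\lambda/3,\qquad g_k=4^{-k}/32,\qquad\tau_k=\lfloor4^{k-1}K/\epsilon\rfloor.$$

**Popularity.** Draw independent uniform signs $\sigma_{i,k}$ for every challenger $i$ and every $k\le L$. Independently, each period has type $k$ with probability $2g_k$ and type 0 with the remaining probability. Each period also has a fair coin in $\{0,1\}$.

In a period of type $k\ge1$, challenger $i$ has $X_i^t=(1+\sigma_{i,k})/2$. All other entries, including every entry in a period of type 0, equal the coin. Given the signs, the vectors are independent and identically distributed. Challengers have

$$\mu_i=\frac12+\sum_k\sigma_{i,k}g_k\in\Big[\frac{47}{96},\frac{49}{96}\Big],$$

and all other tasks have mean $1/2$.

**Bids.** In phase $k$, the blocks take turns of $\tau_k$ periods each. The first $k$ phases take at most $4^km/(3\epsilon)\le T$ periods. During its block's turn, challenger $i$ bids

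$$b_i^t=\frac{0.4}{\frac12+\sum_{l<k}\sigma_{i,l}g_l}\in[0.78,0.82].$$

Reference tasks always bid $0.8$, and all other bids are $1/2$. Given the signs, this bid sequence is fixed.

During its turn, challenger $i$ has $v_i-0.4=b_i^t\sum_{l\ge k}\sigma_{i,l}g_l$. This number has sign $\sigma_{i,k}$ and absolute value at least $0.78\cdot\frac23g_k\ge g_k/2$. Thus (14) applies with $\theta=0.4$.

Guess $\hat\sigma_{i,k}=+1$ if $i$ is selected in more than half of its turn in phase $k$, and guess $-1$ otherwise. By (14), each wrong guess accounts for a loss of at least

$$\tau_kg_k/4\ge K/(1024\epsilon).$$

**Many guesses are wrong.** Fix $k$. Let $Q$ count the periods of type $k$ up to the end of phase $k$. Then $\mathbb EQ\le m/(48\epsilon)$, so $\epsilon Q\le m/16$ with probability at least $2/3$.

Condition on types for which this holds, on the coins, and on all signs except the vector $\sigma=(\sigma_{i,k})_i$. Up to the end of phase $k$, the bids do not depend on $\sigma$, and only $Q$ vectors of the table do. Fix any sign vector $\sigma^0$. Applying DP $Q$ times gives, for all $\sigma$ and $z$,

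$$P_\sigma(\hat\sigma=z)\le e^{m/16}P_{\sigma^0}(\hat\sigma=z).$$

By Hoeffding's inequality, a uniform $\sigma$ is within Hamming distance $m/4$ of a fixed $z$ with probability at most $e^{-m/8}$. Therefore the conditional probability of at most $m/4$ wrong guesses is at most $e^{-m/16}\le e^{-1/16}$.

The expected number of wrong guesses in phase $k$ is thus at least

$$\frac23\big(1-e^{-1/16}\big)\frac m4\ge\frac m{100}.$$

Summing over the phases shows that the regret, averaged over the signs, is $\Omega(LmK/\epsilon)=\Omega(MK\lambda/\epsilon)$. Some choice of signs has at least this regret. The argument never restricts which entries the scheme observes. □

## F. Proof of Lemma 3

Let $q=\lfloor M/K\rfloor-1$ and $g=\frac1{16}\sqrt{q/T}$. Take $K$ reference tasks of mean $1/2$ and $K$ groups of $q$ tasks. Any remaining tasks have mean 0.

Independently for each group, with probability $1/2$ all its tasks have mean $1/2-g$. Otherwise, one uniformly chosen task has mean $1/2+g$ and the rest have mean $1/2-g$.

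Fix one group and condition on the means of the other groups. Let $\mathbb E_0$ refer to the case with no good task in this group, and let $\mathbb E_i$ refer to the case in which task $i$ is good. By (14) with $\theta=1/2$, the group contributes at least

$$\frac g2\sum_{i\text{ in the group}}\Big(\mathbb E_0N_i+\frac{T-\mathbb E_iN_i}q\Big).$$

We claim that each summand is at least $T/(4q)$. This is clear if $\mathbb E_0N_i\ge T/(4q)$. Otherwise, including at most $1+T/D\le2T/q$ extra pushes, task $i$ is observed at most $9T/(4q)$ times in expectation under $\mathbb E_0$.

One observation has relative entropy $2g\ln\frac{1+2g}{1-2g}\le9g^2$. By the chain rule, the two laws of the process have relative entropy at most $81/1024<1/8$. Pinsker's inequality gives $\mathbb E_iN_i\le\mathbb E_0N_i+T/4\le T/2$, which proves the claim.

Summing over the $K$ groups gives an average regret of at least $KTg/8$. Since $qK\ge M/3$, this is $\Omega(\sqrt{MKT})$. □
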